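# The Price of Delay Tolerance for Stationary Methods in Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed principal component analysis (PCA) with $N$ agents whose local covariance matrices have spectral norm at most one and whose average has eigengap $\Delta$. Wang et al. (2023) proved a $1/\Delta^2$ rate for an asynchronous incremental method and suggested that this factor is fundamental. We settle the question for stable stationary methods. These are time-invariant continuous iterations built from local matrix-vector products, inner products and linear combinations. Stability means that, from a start near the solution, the state stays near its initial value under arbitrary delays; this excludes counters and time stamps. For $\Delta\le1/36$ and unrestricted dimension, we show that every such method needs
$$\Omega\big(\min\{\Delta^{-2},\,N^{3/4}\Delta^{-1/2}\}\log(1/\epsilon)\big)$$
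rounds in the worst case as $\epsilon\to0$, even in a run with no delays. Messages may contain any fixed number of vectors, and agents may follow different rules. We give two methods that together attain this bound from a warm start, under arbitrary delays, with rounds replaced by epochs. Within this class, the factor $1/\Delta^2$ is therefore necessary exactly when $N\gtrsim1/\Delta^2$.

## 1 INTRODUCTION

Suppose that agent $i\in[N]$ holds a local covariance matrix $A_i\in\mathbb R^{d\times d}$. Distributed PCA asks for a solution $v_1$ of
$$\max_{\|w\|=1}\ w^\top Aw,\qquad A:=\frac1N\sum_{i=1}^NA_i. \tag{1}$$
We scale the data so that $\|A_i\|\le1$, and let $\Delta$ be a lower bound on the gap between the two largest eigenvalues of $A$. If the agents work in lockstep, the power method with momentum solves Problem (1) in $\mathcal O(\Delta^{-1/2}\log(1/\epsilon))$ rounds (Xu et al., 2018). Asynchronous methods instead compute with whatever information has arrived.

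Wang, Jiao, Wai and Gu (2023) proposed such a method, IARG-PCA, which aggregates outdated Riemannian gradients. It takes $\mathcal O(T\Delta^{-2}\log(1/\epsilon))$ iterations when its step size is tuned to a delay bound $T$. They asked whether $\Delta^{-2}$ can be improved, and suspected that it cannot. Under a delay bound it can: Wang, Hu and Wai (2026) obtain $T/\Delta$ locally. Since a delay bound is often unavailable, a basic question remains. *How fast can a PCA iteration be if no pattern of delays may destabilize it?*

### 1.1 Our Contributions

We answer this question, up to absolute constants in the rate, for the stationary methods defined in Section 3. Let
$$Q:=\min\{\Delta^{-2},\ N^{3/4}\Delta^{-1/2}\}.$$

- **A lower bound for the whole class.** For $\Delta\le1/36$, a stationary method that is stable under all delays reduces the error, in the worst case, by at most a factor $\mathrm{poly}(t)\,e^{\mathcal O(t/Q)}$ in $t$ synchronous rounds. The cost is thus paid even when no delay occurs. The method may be nonlinear and may use momentum, local memory or relaying. Its stability constant may grow polynomially with $d$. The hard instances have dimension polynomial in $t$.
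- **Matching algorithms.** Averaging outdated Riemannian steps gives $\mathcal O(\Delta^{-2}\log(1/\epsilon))$ epochs from the same starting region as IARG-PCA, with a step size independent of the delays. For $N\le\Delta^{-2}$, adding a token pass and momentum gives $\mathcal O(N^{3/4}\Delta^{-1/2}\log(1/\epsilon))$ epochs near the solution, as $\epsilon\to0$.

Both parts rest on one observation. Delays can select the input of each path of the computation separately, so a stable method must be absolutely summable over paths. One path is a stochastic algorithm that consults a single agent per step. Accordingly, a parallel round of all $N$ agents is worth only as much as one stochastic gradient.

**Table 1:** Complexity for Problem (1), omitting $\log(1/\epsilon)$.

| Method | Delays | Complexity |
|---|---|---|
| Power method with momentum | none | $\mathcal O(\Delta^{-1/2})$ rounds |
| IARG-PCA (Wang et al., 2023) | at most $T$ | $\mathcal O(T\Delta^{-2})$ iterations, local |
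| GRASSIA (Wang et al., 2026) | at most $T$ | $\mathcal O(T\Delta^{-1})$ iterations, local |
| Algorithms 1 and 2 | arbitrary | $\mathcal O(Q)$ epochs, local |
| Any stable stationary method | none in the run | $\Omega(Q)$ rounds |

### 1.2 Related Works

**Totally Asynchronous Iterations:** Chazan and Miranker (1969) showed that the iteration $x\leftarrow Mx+b$ converges under all delays exactly when $|M|$ has spectral radius below one; see also Bertsekas and Tsitsiklis (1989). Our adversary descends from their choice of signs. Their criterion concerns one given iteration, whereas we bound all reformulations in a class. Sums of norms of matrix products are the subject of the 1-radius (Protasov, 1997). Lubachevsky and Mitra (1986) computed Perron vectors of nonnegative matrices asynchronously. We are not aware of an earlier delay-independent step size for Problem (1) with general local covariances.

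**Optimization with Delays:** Delay-independent step sizes are known for convex local costs (Mishchenko et al., 2018; Wu et al., 2023). Algorithm 1 borrows the averaging of outdated iterates from the former work and from Mokhtari et al. (2018). Their analyses use that each local step is a contraction, which fails for PCA. Arjevani et al. (2020) proved lower bounds for a fixed delay, and Gürbüzbalaban et al. (2026) studied acceleration under delay. Lower bounds for stationary iterations without delays appear in Arjevani et al. (2016).

**Stochastic Algorithms for PCA:** The quantity $N^{3/4}\Delta^{-1/2}$ arises as a count of component gradients in Garber et al. (2016) and Allen-Zhu (2018). Here it counts parallel rounds, each of which may use all $N$ components. Algorithm 2 replaces the sampling in a Katyusha X-type scheme (Allen-Zhu, 2018) by averaging. Our lower bound uses classical facts on trees (Kesten, 1959; Haagerup, 1979) and a conditioning argument familiar from query lower bounds (Simchowitz et al., 2018).

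## 2 ALGORITHM DEVELOPMENT

We use the standard asynchronous model, in which any agent may read any other. Agent $i$ has a state $x_i$. At time $t$, each agent in a set $\mathcal S_t$ performs
$$x_i^{t+1}=F_i\big(x_1^{\tau_{i1}(t)},\dots,x_N^{\tau_{iN}(t)}\big),\qquad \tau_{ii}(t)=t,\quad 0\le\tau_{ij}(t)\le t, \tag{2}$$
and the others keep their states. A *schedule* is any choice of the sets $\mathcal S_t$ and the indices $\tau_{ij}(t)$. The *synchronous run* has $\mathcal S_t=[N]$ and $\tau_{ij}(t)=t$.

Progress is measured in *epochs*. Let $t_0=0$. Let $t_{k+1}$ be the first time after $t_k$ from which on every state was produced by an update that read only indices at least $t_k$. Write $k(t)$ for the largest $k$ with $t_k\le t$. In the synchronous run, $k(t)=t$. If delays and idle periods are at most $T$, an epoch lasts $\mathcal O(T)$ steps.

The $i$-th component Riemannian gradient, extended to all of $\mathbb R^d$, is
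$$z_i(w):=(w^\top A_iw)\,w-A_iw .$$

### 2.1 Averaging Outdated Steps

IARG-PCA applies outdated gradients to the current iterate. We instead keep each gradient attached to the point where it was computed. All right-hand sides below use the possibly outdated values that the agent reads.

> **Algorithm 1**
>
> Set $\eta=\Delta/2050$. Initialize $w=w^0$ and $y_i=w^0-\eta z_i(w^0)$.
>
> 1. When active, agent $i$ sets $y_i\leftarrow w-\eta z_i(w)$.
> 2. When active, agent 1 also sets $w\leftarrow\sum_jy_j/\|\sum_jy_j\|$. The output is $w$.

If the outdated iterates have spread $\nu$, the gradient error is $\mathcal O(\eta\nu)$. Averaging them reduces the squared error by order $\nu^2$. The net loss is $\mathcal O(\eta^2)$ relative to the squared error, and the gain $\eta\Delta$ covers it.

### 2.2 Adding a Token Pass and Momentum

For $N\le\Delta^{-2}$, it pays to compute a consistent full gradient by passing a token through the agents.

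> **Algorithm 2**
>
> Set $\eta=1/(50\sqrt N)$, $s_0=\Delta\sqrt N/100$ and $\beta=(1-\sqrt{s_0})/(1+\sqrt{s_0})$. Agent 1 holds a *head* $(y,p)$, and the output is its field $y$. The head feeds the following stages.
>
> 1. *Token stages $i=1,\dots,N$.* Agent $i$ copies the packet $(y,p,g)$ of the preceding stage and adds $z_i(y)/N$ to $g$. The first stage copies the head, with $g=0$. The last appends $u=y$.
> 2. *Averaging stages $j=1,\dots,N$.* Every agent $i$ copies the packet $(y,p,g,u)$ of the preceding stage, with $u$ replaced by $u-\eta(z_i(u)-z_i(y)+g)$. Agent 1 averages all four fields of these $N$ copies.
> 3. *Closing stage.* Agent 1 sets the head to $(u+\beta(u-p),\,u)$.
>
> Initialize the head to $(w^0,w^0)$ and fill the stages in items 1 and 2 from it.

Each stage has its own registers. An active agent refreshes all of its registers at once, so no agent waits or counts.

## 3 MAIN RESULTS

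An *instance* is a family $A_1,\dots,A_N$, in any dimension, that satisfies the following assumptions.

**Assumption 1.** $N\ge2$, and each $A_i$ is symmetric with $0\preceq A_i\preceq I$.

**Assumption 2.** The two largest eigenvalues of $A$ satisfy $\lambda_1-\lambda_2\ge\Delta>0$.

**Definition 1.** A method of the form (2) is *stationary* if each state consists of $m$ vectors in $\mathbb R^d$ and $m$ scalars, and each $F_i$ is a fixed finite sequence of the following operations:

- adding two vectors, or multiplying a vector by a scalar;
- multiplying a vector by $A_i$;
- taking an inner product;
- applying to scalars a function that is continuous on an open domain.

The initial state is computed from a unit vector $w^0$ by a fixed finite sequence of such operations, which may use every $A_j$. The number $m$ and all these sequences may depend on $N$ and $\Delta$, but not on $d$, the time or the schedule. The output $w^t$ is the first vector of agent 1, and is initially $w^0$.

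**Definition 2.** The method is *stable* if there are $K,a_0,r>0$ such that, for every instance, every start with $\|w^0-v_1\|\le r$ and every schedule, all operations are defined and
$$\|x^t-x^0\|\le Kd^{a_0}\|w^0-v_1\|\qquad\text{for all }t. \tag{3}$$

Stability does not require convergence under delays. We measure the error by $\mathcal E_t:=\sin^2\angle(w^t,v_1)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $\Delta\le1/36$. For every stable stationary method there are $c,a>0$ such that, for every $t\ge1$, the synchronous run satisfies*
$$\mathcal E_t\ \ge\ c\,t^{-a}\,e^{-Ct/Q}\,\mathcal E_0$$
*for some instance of dimension at most $t^a/c$ and some start $w^0$. Here $\mathcal E_0>0$ can be taken arbitrarily small.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Algorithm 1 is stationary and stable. If $\langle w^0,v_1\rangle\ge1/\sqrt2$, then for every schedule,*
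$$\mathcal E_t\le2\,(1-\Delta^2/4100)^{\lfloor k(t)/2\rfloor}\,\mathcal E_0 .$$

*(ii) Let $N\le\Delta^{-2}$. Algorithm 2 is stationary and stable. There are $K,r>0$, depending only on $N$ and $\Delta$, such that if $\|w^0-v_1\|\le r$, then for every schedule,*
$$\mathcal E_t\le K\exp\big(-k(t)\,\Delta^{1/2}N^{-3/4}/160\big)\,\mathcal E_0 .$$

By Theorem 1, a synchronous guarantee $\mathcal E_t\le\mathrm{poly}(d)\rho^t\mathcal E_0$ forces $\rho\ge e^{-C/Q}$. Hence the optimal complexity in this class is $\Theta(Q\log(1/\epsilon))$ as $\epsilon\to0$. In particular, once $\Delta$ is small and $N\gg\Delta^{-2/3}$, no stable stationary method matches even the ordinary power method.

**Remark 1.** The recursion of IARG-PCA, with its gradient table initialized at $w^0$, is stationary. So are its momentum variants and the power method. Taking $w^0=v_1$ in (3) shows that a stable method started at the solution does not move, which excludes counters. Some such restriction is necessary, because with round numbers a synchronizer (Awerbuch, 1985) can simulate any synchronous method.

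**Remark 2.** Wang et al. (2023) bound the norms of the data samples, which bounds the trace of each $A_i$. After scaling, this implies Assumption 1, so Theorem 2 covers their setting with equal local sample sizes. Theorem 1 is a statement about the spectral-norm bound: the traces of our hard matrices grow with $d$.

## 4 PROOF OF THEOREM 1

We linearize the method at a solution and show that stability bounds the sum of the norms of its path contributions. We then choose data that act like the generators of a regular tree. The solution has a known amount of mass deep in the tree, while each path reaches only a small fraction of the deep vertices.

### 4.1 Linearizing on the Hard Instances

Set
$$n=\min\{N,\lceil\Delta^{-2}\rceil\},\quad q=n-1,\quad \theta_0=2\sqrt q/n,\quad \theta=\theta_0+36\Delta\le2 .$$
Let $Z=(Z_1,\dots,Z_n)$ be symmetric $D\times D$ matrices with $Z_a^2=I$, and let $\bar Z$ be their average. We call $Z$ *admissible* if $\|\bar Z\|\le\theta_0+12\Delta$.

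Give each $Z_a$ to $\lfloor N/n\rfloor$ agents, and give the zero matrix to the remaining agents. Let $Z_{(i)}$ be the matrix of agent $i$. These matrices average to $\mu\bar Z$, where $\mu=n\lfloor N/n\rfloor/N\in[1/2,1]$.

Fix a unit vector $b\in\mathbb R^D$. In dimension $d=D+1$, define
$$A_i(h)=\frac16\begin{pmatrix}2+\mu\theta&h\mu b^\top\\ h\mu b&2I+Z_{(i)}\end{pmatrix},\qquad w^0=e_0:=(1,0,\dots,0)^\top .$$
For admissible $Z$, the eigengap at $h=0$ is at least $24\mu\Delta/6\ge2\Delta$. Hence Assumptions 1 and 2 hold for small $h$. First-order perturbation theory gives
$$v_1=e_0+h\,(0,u^*)+\mathcal O(h^2),\qquad u^*:=(\theta I-\bar Z)^{-1}b,\qquad \|u^*\|\le\frac1{24\Delta}. \tag{4}$$

**Lemma 1.** *Let $Z$ be admissible and fix a schedule. Divide the components of the state vectors orthogonal to $e_0$ by $h$. As $h\to0$, they converge to a limit $\xi^t$, with output part $u^t$. An update of agent $i$ acts as*
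$$\xi_i^{t+1}=\sum_jM_{ij}\,\xi_j^{\tau_{ij}(t)}+\gamma_i . \tag{5}$$
*Each of the $m\times m$ blocks of $M_{ij}$ has the form $\alpha I+\alpha'Z_{(i)}$. The vectors in $\gamma_i$ and $\xi^0$ are polynomials in $Z$ applied to $b$. None of the coefficients depends on $D$, $Z$, $t$ or the schedule. Moreover,*
$$\|\xi^t-\xi^0\|\le K_d:=Kd^{a_0}/\Delta,\qquad \lim_{h\to0}\frac{\mathcal E_t}{\mathcal E_0}=\frac{\|u^t-u^*\|^2}{\|u^*\|^2}. \tag{6}$$

The proof is in Appendix A.1.

### 4.2 Bounding the Sum over Paths

A *path* of length $s$ is a sequence $\pi=(i_0,\dots,i_s)$ of agents, with repetitions allowed. Put $M_\pi=M_{i_0i_1}\cdots M_{i_{s-1}i_s}$, and let $\mathcal P_s$ be the set of paths with $i_0=1$. Let $\delta=\xi^1-\xi^0$ in the synchronous run, and write $M_\pi\delta$ for $M_\pi\delta_{i_s}$. In that run,
$$\xi_1^{s+1}-\xi_1^s=\sum_{\pi\in\mathcal P_s}M_\pi\delta . \tag{7}$$
The next lemma shows that stability rules out reliance on cancellation in this sum.

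**Lemma 2.** *For admissible $Z$ and every subset $S\subseteq\mathcal P_s$, we have $\|\sum_{\pi\in S}M_\pi\delta\|\le2(s+1)K_d$.*

The proof is in Appendix A.2.

### 4.3 Passing to the Tree

Let $\Gamma$ be the group generated by letters $\sigma_1,\dots,\sigma_n$ subject only to $\sigma_a^2=1$. Its elements are the *reduced words*, those with no two equal adjacent letters. A *polynomial* is a finite real combination of reduced words. We give polynomials the inner product of $\ell^2(\Gamma)$, and write $p(Z)$ for the substitution $\sigma_a\mapsto Z_a$. Left multiplication by $\bar\sigma=\frac1n\sum_a\sigma_a$ is the random walk on the $n$-regular tree, which has norm $\theta_0$ (Kesten, 1959).

A polynomial has *cost at most $L$* if it lies in the span of some $p_0,\dots,p_L$, where $p_0=1$ and each $p_j$ is a letter times a linear combination of its predecessors.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $D\ge C_0(L+1)^{18}$ be even, and let $Z_1,\dots,Z_n$ be independent Haar orthogonal conjugates of $\mathrm{diag}(I_{D/2},-I_{D/2})$. If $p$ has cost at most $L$, then*
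$$\Pr\big[\tfrac12\|p\|\le\|p(Z)b\|\le2\|p\|\big]\ge0.9 .$$

The proof is in Appendix A.3. The polynomial size of $D$ is what allows the factor $d^{a_0}$ in (3).

### 4.4 Completing the Proof

Fix $t$. By Lemma 1, the output part of $M_\pi\delta$ equals $p_\pi(Z)b$ for a polynomial $p_\pi$ that does not depend on $Z$. Since $u^0=0$, identity (7) gives
$$u^t=U(Z)b,\qquad U:=\sum_{s<t}\sum_{\pi\in\mathcal P_s}p_\pi .$$
Each application of (5) takes a bounded number of products. Hence every $p_\pi$ in this sum, and the residual $R:=(\theta-\bar\sigma)U-1$, has cost at most $L=C_1t$. Here $C_1$ depends only on the method, $N$ and $\Delta$, and we may enlarge it. Draw $Z$ as in Lemma 3, with the smallest allowed $D$.

*Step 1: $Z$ is usually admissible.* Let $j=\lfloor L/n\rfloor$. The polynomial $\bar\sigma^j$ has cost at most $L$, so $\|\bar Z^jb\|\le2\theta_0^j$ with probability at least $0.9$. The law of $\bar Z$ is rotation invariant. So, with probability at least $0.9$, the vector $b$ has a component of size at least $1/D$ in the eigenspace of an eigenvalue of largest modulus. Together these give $\|\bar Z\|\le\theta_0(2D)^{1/j}$. If $C_1$ is large enough, $Z$ is therefore admissible with probability at least $0.8$.

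*Step 2: The path norms have a small sum.* Apply Lemma 2 to the paths on which a given coordinate of $p_\pi(Z)b$ is positive, and then to those on which it is negative. Summing over coordinates gives, for admissible $Z$,
$$\sum_{\pi\in\mathcal P_s}\|p_\pi(Z)b\|\le4(s+1)DK_d .$$
For each $\pi$, with probability at least $0.7$, both $Z$ is admissible and $\|p_\pi(Z)b\|\ge\|p_\pi\|/2$. Taking expectations,
$$\sum_{s<t}\sum_{\pi\in\mathcal P_s}\|p_\pi\|\le B:=\max\{1,12t^2DK_d\}. \tag{8}$$
Note that $B$ is polynomial in $t$.

*Step 3: $U$ misses the deep part of the solution.* Define $\nu>1$ by $\nu+1/\nu=n\theta/\sqrt q$, and put $\kappa=1/(\nu\sqrt q)$. Then $n\theta=1/\kappa+q\kappa$. A direct check shows that
$$G(x)=\frac{\kappa^{|x|}}{\theta-\kappa},\qquad x\in\Gamma,$$
lies in $\ell^2(\Gamma)$ and solves $(\theta-\bar\sigma)G=1$. Here $|x|$ is the length of $x$, and $0<\theta-\kappa\le2$.

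Since $n\le2q$ and $q\le\Delta^{-2}$,
$$(\ln\nu)^2\le\nu+1/\nu-2\le72\Delta\sqrt q\le72 .$$
Using also $n^{3/4}\Delta^{-1/2}\ge Q$, we obtain
$$\nu\le74,\qquad \frac{\ln\nu}{q}\le9\Delta^{1/2}q^{-3/4}\le\frac{16}{Q}. \tag{9}$$

Let $\chi_l$ be the normalized indicator of the reduced words of length $l\ge1$. There are at least $q^l$ of them, so
$$\langle\chi_l,G\rangle\ge\nu^{-l}/2 .$$

Each factor $M_{ij}$ contributes at most one letter, which is determined by $i$. The polynomials in $\delta$ have degree at most some constant $D_0$, and reducing a word only deletes letters. Hence all words occurring in $p_\pi$ are subsequences of a single word of length at most $t':=t+nD_0$. At most $\binom{t'}{l}\le(et'/l)^l$ of them have length $l$. By the Cauchy–Schwarz inequality,
$$|\langle\chi_l,p_\pi\rangle|\le\|p_\pi\|\Big(\frac{et'}{ql}\Big)^{l/2}.$$

Choose $l=\lceil4e\nu^2t'/q+\log_2(4B)\rceil$. Then (8) gives $|\langle\chi_l,U\rangle|\le B(2\nu)^{-l}\le\nu^{-l}/4$. Consequently,
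$$\|U-G\|\ge\nu^{-l}/4 .$$

*Step 4: Return to finite dimension.* We have $\|R\|\ge(\theta-\theta_0)\|U-G\|\ge9\Delta\nu^{-l}$. By Step 1 and Lemma 3, some admissible $Z$ satisfies $\|R(Z)b\|\ge\|R\|/2$. For this $Z$, we have $R(Z)b=(\theta I-\bar Z)(u^t-u^*)$ and $\|\theta I-\bar Z\|\le3$. Together with (4), this yields
$$\frac{\|u^t-u^*\|}{\|u^*\|}\ge36\Delta^2\nu^{-l}.$$
By (9),
$$\nu^{-l}\ge\tfrac1{74}(4B)^{-7}\exp\big(-64e\cdot74^2\,t'/Q\big).$$
Theorem 1 now follows from (6) by taking $h$ small. ∎

## 5 CONCLUSION & DISCUSSION

We have shown that the optimal complexity of stable stationary PCA methods, under a spectral-norm bound and in unrestricted dimension, is $\Theta(\min\{\Delta^{-2},N^{3/4}\Delta^{-1/2}\}\log(1/\epsilon))$ as $\epsilon\to0$. For large networks, this makes precise the barrier suspected by Wang et al. (2023). A faster method must assume something about the delays or leave the class, for example by stamping its messages.

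Several questions remain. Our adversary uses very long delays and out-of-order reads, and we do not know the optimal rate when messages arrive in order. We also do not know whether Theorem 1 holds in bounded dimension or under a trace bound. Finally, Algorithm 2 stores $\mathcal O(N)$ vectors per agent, and it would be useful to attain its rate with short messages.

# Appendix

## A MISSING PROOFS

Auxiliary symbols are local to each proof.

### A.1 Proof of Lemma 1

At $h=0$, the vector $e_0$ is an eigenvector of every $A_i$, with an eigenvalue independent of $D$ and $Z$. So every vector formed during initialization is a multiple of $e_0$, and all these multiples and all scalars are independent of $D$ and $Z$. Since $w^0=v_1$, stability gives $x^t=x^0$ for every schedule. Thus, at $h=0$, every update of agent $i$ repeats the same computation, again with values independent of $D$ and $Z$.

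Fix a schedule and $t$. All quantities computed up to time $t$ are continuous at $h=0$. For a computed vector $X$, let $X_0$ be its first coordinate and $X_\perp$ the rest, and put $X'=\lim_{h\to0}X_\perp/h$. We have $(w^0)'=0$. By induction over the operations, these limits exist and satisfy
$$(X+Y)'=X'+Y',\qquad (sX)'=s|_{h=0}\,X',$$
$$(A_iX)'=\tfrac16(2I+Z_{(i)})X'+\tfrac\mu6\,X_0|_{h=0}\,b .$$
Since $Z_{(i)}^2=I$ or $Z_{(i)}=0$, this gives (5) with the stated structure.

Dividing (3) by $|h|$ and using (4) gives the first part of (6). Finally, the output has first coordinate $1+o(1)$ and remaining part $hu^t+o(h)$. Its angle with $v_1$ is therefore $|h|\,\|u^t-u^*\|+o(h)$, which gives the second part. ∎

### A.2 Proof of Lemma 2

An agent may read any earlier state of another agent, but must use its own current state. We first show how to erase the agent's own state in expectation. Throughout, $\mathcal O(1/J)$ terms are uniform over the preceding schedule.

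*Resetting an agent.* Let $\Pi_i$ be the spectral projection of $M_{ii}$ for the eigenvalue 1, or zero if 1 is not an eigenvalue. Suppose that agent $i$ repeats an update forever with the same reads of the other agents. Then $\Pi_i\xi_i$ is a polynomial in the number of repetitions. It is bounded by (6), and hence constant. So no single update changes it, and $\Pi_i\xi_i^t=\Pi_i\xi_i^0$ always.

To *reset* agent $i$, let it perform a uniformly random number of updates in $\{0,\dots,J-1\}$, reading the others at time 0. Let $\bar\xi$ be its expected final state, given the past. Summing (5) and using (6) gives
$$(I-M_{ii})\bar\xi=\sum_{j\ne i}M_{ij}\xi_j^0+\gamma_i+\mathcal O(1/J),\qquad \Pi_i\bar\xi=\Pi_i\xi_i^0 .$$
The matrix $I-M_{ii}+\Pi_i$ is invertible. Hence $\bar\xi$ is within $\mathcal O(1/J)$ of a vector that does not depend on the past.

*Initial phase.* Let all agents update $s+1$ times, reading the others at time 0. The resulting states $\phi_j^k$ satisfy $\phi_j^{k+1}-\phi_j^k=M_{jj}^k\delta_j$. Fix $k\in\{0,\dots,s-1\}$ and put $\delta'_j=M_{jj}^k\delta_j$.

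*Claim.* Let $1\le l\le s-k$. Let $S'$ be a set of paths of length $l$ from agent $i$ whose last two agents differ. Any schedule containing the initial phase has a finite random continuation that produces a state of agent $i$ with conditional expectation
$$c_{i,l}+\sum_{\pi\in S'}M_\pi\delta'+\mathcal O(1/J),$$
where $c_{i,l}$ depends neither on $S'$ nor on the past.

We use induction on $l$. For $0\le a<l$ and $j\ne i$, consider the paths in $S'$ that stay at $i$ for exactly $a$ steps and then move to $j$. Their remainders form a set $S'_{a,j}$ of paths of length $l-1-a$ from $j$. We choose a state $Y_{a,j}$ of agent $j$ as follows.

- If $a<l-1$, produce $Y_{a,j}$ by applying the induction hypothesis to $S'_{a,j}$.
- If $a=l-1$, take $Y_{a,j}=\phi_j^{k+1}$ when $S'_{a,j}$ is nonempty, and $Y_{a,j}=\phi_j^k$ otherwise.

After all these states exist, reset agent $i$, and call its state $Y$. Then update it $l$ times, reading $(Y_{a,j})_{j\ne i}$ for $a=l-1,\dots,0$ in turn. Its final state is
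$$M_{ii}^lY+\sum_{a=0}^{l-1}M_{ii}^a\Big(\sum_{j\ne i}M_{ij}Y_{a,j}+\gamma_i\Big).$$
Taking expectations proves the claim.

By (6), any two reachable states of an agent differ by at most $2K_d$, and so do their expectations. Compare $S'$ with the empty set and let $J\to\infty$. This gives $\|\sum_{\pi\in S'}M_\pi\delta'\|\le2K_d$.

Finally, partition $S$ by the number $k$ of steps at the end of a path that stay at the same agent. Each class with $k<s$ contributes at most $2K_d$, by the bound just proved with $l=s-k$. The class $k=s$ contains at most the constant path, which contributes $\phi_1^{s+1}-\phi_1^s$. There are $s+1$ classes. ∎

### A.3 Proof of Lemma 3

Write $\tilde x=x(Z)b$, and let $x^*$ be the polynomial $x$ with every word reversed. Define the linear functional $f(x)=b^\top x(Z)b-\langle1,x\rangle$. Then $f(1)=0$, $f(x^*)=f(x)$, and
$$\langle\tilde x,\tilde y\rangle-\langle x,y\rangle=f(x^*y). \tag{10}$$

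*Step 1: Orthogonalizing the computation.* Let $e_0=1$. At step $j$, the computation forms $e_j=\sigma_{a_j}u_j$ with $u_j\in W_{j-1}:=\mathrm{span}(e_0,\dots,e_{j-1})$. Put
$$V_j=\mathrm{span}\{u_l,e_l:\ l<j,\ a_l=a_j\},\qquad Y_j=W_{j-1}\cap V_j^\perp .$$
Since $\sigma_{a_j}V_j=V_j$, we may project $u_j$ onto $Y_j$ without changing $W_j$. We drop the step if the result is zero, and normalize it otherwise.

We claim that the $e_j$ are orthonormal and that, for $j\ge1$, every word of $e_j$ begins with $\sigma_{a_j}$. Assume this for the earlier steps, and let $y\in Y_j$. Then $y$ is a combination of $e_0$ and the $e_l$ with $a_l\ne a_j$, so none of its words begins with $\sigma_{a_j}$. Hence $\sigma_{a_j}y$ is orthogonal to those vectors. It is also orthogonal to $V_j$. Thus
$$\sigma_{a_j}Y_j\perp W_{j-1}, \tag{11}$$
and the claim follows.

Consider the linear map that deletes a leading letter $\sigma_a$ and sends all other words to zero. It sends each $e_l$ to $u_l$ or to 0. So every $W_j$ is invariant under deleting a given prefix.

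*Step 2: An orthonormal family of products.* For $j'\le j$, $y,u\in Y_j$ and $y',u'\in Y_{j'}$, we claim that
$$\langle y^*\sigma_{a_j}u,\ y'^*\sigma_{a_{j'}}u'\rangle=\mathbf 1[a_j=a_{j'}]\,\langle y,y'\rangle\langle u,u'\rangle . \tag{12}$$
No letters cancel in either product. So the left side is a sum over words with two marked positions, one for each middle letter. The terms in which the marks coincide give the right side.

Suppose that the mark of the second product lies to the left of the mark of the first. Fix the part of the word to the left of the latter mark, and sum over the part to its right. The result is a multiple of $\langle\sigma_{a_j}u,u''\rangle$, where $u''\in W_{j-1}$ is $u'$ with a prefix deleted. This vanishes by (11). The opposite order follows by reversing words, which proves (12).

Choose an orthonormal basis of $Y_j$ containing $u_j$. Let $\mathcal F_j$ consist of $y^*\sigma_{a_j}u_j$ and $u_j^*\sigma_{a_j}y$, for $y$ in this basis. If $j'<j$ and $a_{j'}=a_j$, then $u_{j'}\perp Y_j$. So (12) shows that $\{1\}\cup\bigcup_j\mathcal F_j$ is orthonormal. The sets $\mathcal F_j$ have at most $L^2$ elements in total.

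For $x,y\in W_j$, the product $x^*y$ lies in the span of $1$ and $\mathcal F_1,\dots,\mathcal F_j$. This follows by induction, because $e_j^*e_j=u_j^*u_j$ and $v^*e_j=(\sigma_{a_j}v)^*u_j$ for $v\in V_j$.

We also need the following form of Haagerup's inequality:
$$\|x^*y\|\le(L+1)^3\|x\|\|y\|\qquad\text{for }x,y\in W_j .$$
To see it, split the product by the lengths of the two words and of their longest common prefix. There are at most $(L+1)^3$ parts. The coefficients of each part are distinct entries of a product of two matrices with Frobenius norms at most $\|x\|$ and $\|y\|$.

Set $\zeta=(L+1)^{-8}/4$ and $\varepsilon=(L+1)^4\zeta\le1/4$. If $|f|\le\zeta$ on $\mathcal F_1,\dots,\mathcal F_j$, then (10) and the Cauchy–Schwarz inequality give
$$|\langle\tilde x,\tilde y\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|\qquad\text{for }x,y\in W_j . \tag{13}$$

*Step 3: Exposing the matrices.* Condition on $\tilde e_1,\dots,\tilde e_{j-1}$, and suppose that (13) holds on $W_{j-1}$. The matrix $Z_{a_j}$ is known on its invariant subspace $\tilde V_j=\{\tilde v:v\in V_j\}$. Conjugating it by an orthogonal map that fixes $\tilde V_j$ pointwise changes none of the exposed vectors. Hence, on $\tilde V_j^\perp$, it is a Haar conjugate of a diagonal sign matrix whose trace has modulus at most $2L$.

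For a basis vector $y$ of $Y_j$, we have $f(y^*\sigma_{a_j}u_j)=\langle\tilde y,Z_{a_j}\tilde u_j\rangle$. By (13), the projections of $\tilde y$ and $\tilde u_j$ onto $\tilde V_j$ have norm at most $\sqrt2\,\varepsilon$. They contribute at most $2\varepsilon^2=\zeta/2$.

The projections onto $\tilde V_j^\perp$ contribute a term with second moment $\mathcal O(L^2/D^2+1/D)=\mathcal O(1/D)$. Indeed, for a Haar conjugate of a sign matrix, a diagonal entry has mean equal to the normalized trace, an off-diagonal entry has mean zero, and both have variance $\mathcal O(1/D)$.

By Chebyshev's inequality and a union bound, the probability that $|f|\le\zeta$ ever fails is $\mathcal O(L^2/(D\zeta^2))$. This is at most $0.1$ when $C_0$ is large. If it never fails, (13) with $x=y=p$ proves the lemma. ∎

### A.4 Proof of Theorem 2(i)

Let $w_1,\dots,w_N$ be unit vectors within angle $\alpha\le\pi/4$ of $v_1$, and let $y=\frac1N\sum_i(w_i-\eta z_i(w_i))$. We show that
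$$\tan^2\angle(y,v_1)\le(1-\Delta^2/4100)\tan^2\alpha . \tag{14}$$

Write $\frac1N\sum_iw_i=\mu u$ with $\|u\|=1$ and $\mu>0$. Put $s=\tan\angle(u,v_1)$ and $\nu=\sqrt{1-\mu}$. Since $\mu\langle u,v_1\rangle\ge\cos\alpha$, we have $1+s^2\le\mu^2(1+\tan^2\alpha)$. Therefore
$$s^2+\nu^2\le\tan^2\alpha . \tag{15}$$

Each $z_i$ is 4-Lipschitz on the unit ball, and $\frac1N\sum_i\|w_i-u\|^2=2\nu^2$. Hence
$$y=\mu\Big(I+\frac\eta\mu\big(A-(u^\top Au)I\big)\Big)u+e,\qquad \|e\|\le4\sqrt2\,\eta\nu .$$
The matrix in parentheses is positive semidefinite. Its top eigenvalue lies in $[1,2]$, and its eigengap is at least $\eta\Delta$. So the first term has component at least $1/\sqrt2$ along $v_1$, and its angle with $v_1$ has tangent at most $(1-\eta\Delta/2)s$. As $8\eta\nu\le1/2$ and $s\le1$,
$$\tan\angle(y,v_1)\le\frac{(1-\eta\Delta/2)s+8\eta\nu}{1-8\eta\nu}\le(1-\eta\Delta/2)s+32\eta\nu .$$
By the Cauchy–Schwarz inequality and (15), the square of the right side is at most $(1-\eta\Delta+1025\eta^2)\tan^2\alpha$. With $\eta=\Delta/2050$, this is (14).

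It follows that no value of $w$ is farther from $v_1$ than $w^0$. Since each $y_i$ is a Lipschitz function of such a value, the method is stable. Every value of $w$ held at time $t_{k+2}$ or later is computed from values of $w$ held at time $t_k$ or later. So (14) applies once every two epochs. The bound follows from $\tan^2\angle(w^0,v_1)\le2\mathcal E_0$. ∎

### A.5 Proof of Theorem 2(ii)

Constants $K_0,K_1,\dots$ depend only on $N$ and $\Delta$.

*Step 1: Unrolling one round.* Each noninitial head is computed from $N^N$ earlier heads, its *parents*, which need not be distinct. They are indexed by $\omega\in[N]^N$, where $\omega_j$ selects an agent at averaging stage $j$. Let $\xi$ be the deviation of a head from $(v_1,v_1)$. The stages are polynomial maps whose second derivatives are bounded on bounded sets, uniformly in $d$. So, if the parents have deviations at most 1,
$$\xi=\mathbb E_\omega[\Phi_\omega\xi_\omega]+\zeta,\qquad \|\zeta\|\le K_0\max_\omega\|\xi_\omega\|^2 . \tag{16}$$
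Here $\omega$ is uniform, and $\Phi_\omega$ is the linearization of a round in which stage $j$ uses only agent $\omega_j$.

The Jacobian of $z_i$ at $v_1$ is $H_i=(v_1^\top A_iv_1)I-A_i+2v_1v_1^\top A_i$, and $\|H_i\|\le3$. The average $H=\lambda_1I-A+2\lambda_1v_1v_1^\top$ is symmetric, with spectrum in $[\Delta,2]$. The map $\Phi_\omega$ sends $(y,p)$ to
$$p^+=(I-D_N)y,\qquad y^+=(1+\beta)p^+-\beta p,$$
where $D_0=0$ and $D_j=(I-\eta H_{\omega_j})D_{j-1}+\eta H$.

Put $S_j=\mathbb ED_j=I-(I-\eta H)^j$, $S=S_N$ and $E_j=D_j-S_j$. Then $0\preceq S_j\preceq S\prec I$. Moreover, $S\succeq(1-e^{-2s_0})I\succeq s_0I$, since $\eta N\Delta=2s_0$ and $s_0\le1/100$.

*Step 2: The noise of one round.* We have
$$E_j=(I-\eta H)E_{j-1}-\eta(H_{\omega_j}-H)D_{j-1}.$$
Let $Y\succeq0$ and $a=\|SYS\|$. Then $Y\preceq aS^{-2}$, so $S_jYS_j\preceq aI$. The second term of the recursion has conditional mean zero. Hence $b_j:=\|\mathbb E[E_jYE_j^\top]\|$ satisfies $b_j\le b_{j-1}+9\eta^2(a+b_{j-1})$. As $9\eta^2N=0.0036$,
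$$\|\mathbb E[E_NYE_N^\top]\|\le0.004\,\|SYS\| . \tag{17}$$

*Step 3: Products of independent rounds.* Put $\vartheta=1-\sqrt{s_0}/2\ge0.95$. On an eigenspace of $S$ with eigenvalue $s$, the mean round has eigenvalues $\rho e^{\pm\mathrm i\varphi}$, where
$$\rho^2=(1-s)\beta\le(1-s)\vartheta^2,\qquad \sin^2\varphi=\frac{s-s_0}{1-s_0}.$$
A unit perturbation of $p^+$ changes $p$, after $k$ further rounds, by $\chi_k=\rho^k\sin((k+1)\varphi)/\sin\varphi$, understood as a limit when $\varphi=0$. It changes $y$ by $h_k=(1+\beta)\chi_k-\beta\chi_{k-1}$, with $\chi_{-1}=0$.

If $s\ge2s_0$, then $\sin^2\varphi\ge s/2$, which gives $\sum_k\vartheta^{-k}s^2\chi_k^2\le2$. If $s<2s_0$, then $|\chi_k|\le(k+1)\rho^k$ bounds this sum by $8s_0^2/(1-\vartheta)^3\le7$. Since $h_k^2\le8\chi_k^2+2\chi_{k-1}^2$,
$$\sum_{k\ge0}\vartheta^{-k-1}s^2h_k(s)^2\le100\qquad\text{for }s\in[s_0,1). \tag{18}$$

Let $P_k$ be a product of $k$ independent copies of $\Phi_\omega$. Let $Y_k$ be its block row for $y$, and put $a_k=\|S\,\mathbb E[Y_kY_k^\top]S\|$. The noise-free part $\mathbb EY_k$ has norm $\mathcal O((k+1)\vartheta^k)$, so its squared norm is at most $K_1\vartheta^k$. The noise terms of different rounds are martingale differences. Hence (17) gives
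$$a_k\le K_1\vartheta^k+0.004\sup_s\sum_{l<k}a_l\,s^2h_{k-1-l}(s)^2 .$$
By (18) and induction, $a_k\le2K_1\vartheta^k$. Using $S\succeq s_0I$ and $p^+=(I-D_N)y$, we obtain $\|\mathbb E[P_kP_k^\top]\|\le K_2^2\vartheta^k$.

Now let $\zeta$ be any vector that depends on all the indices in $P_k$ and has $\|\zeta\|\le1$. For a unit vector $c$, we have $\langle c,\mathbb E[P_k\zeta]\rangle\le\mathbb E\|P_k^\top c\|$. Therefore
$$\|\mathbb E[P_k\zeta]\|\le K_2\vartheta^{k/2}. \tag{19}$$

*Step 4: The nonlinear iteration.* Give the initial head depth 0, and give every other head depth one more than the least depth of its parents. Let $r_0$ be the norm of the initial deviation, and put $\varrho=\vartheta^{1/4}$ and $K_3=K_2/(1-\varrho)$, taking $K_2\ge1$. Assume that $K_3r_0\le1$ and $K_0K_3^2r_0\le\varrho$. We show by induction over time that a head of depth $l$ satisfies
$$\|\xi\|\le K_3r_0\varrho^{\,l}.$$

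For the initial head, define the remainder $\zeta$ to be its own deviation. By (16) and the induction hypothesis, the current head and each of its ancestors has remainder at most $r_0\varrho^{\,l'}$, where $l'$ is the depth of that head. An ancestor $k$ generations back has depth at least $l-k$. Unroll (16) completely, setting remainders to zero once a lineage has ended. Then (19) gives
$$\|\xi\|\le\sum_{k\ge0}K_2\varrho^{2k}\,r_0\varrho^{\,l-k}=K_3r_0\varrho^{\,l}.$$

Every register is a Lipschitz function of heads, uniformly in $d$, so the method is stable. A round consists of $3N+1\le4N$ register transfers, and each epoch completes at least one. The head at time $t$ therefore has depth at least $\lfloor k(t)/(4N)\rfloor$. The claimed rate follows from $\varrho^2\le e^{-\sqrt{s_0}/4}$ and $\sqrt{s_0}=\Delta^{1/2}N^{1/4}/10$. ∎
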